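# FedGhost: Confidence Bounds from Arbitrary Bandit Algorithms for Multi-Objective Client Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated learning server knows neither whether a client will respond (validity) nor how much its update will help (utility). FedSUV proposes to learn the two separately, using a linear model and a Gaussian process. We prove that such decoupling is nearly optimal for arbitrary model classes. Measure each class by its own minimax regret on the worst reweighted pool of clients. With $N$ clients and $T$ rounds, the regret of the joint problem is at most the sum of these regrets and $\sqrt T$, multiplied by $\log N\cdot\mathrm{polylog}\,T$. This holds for the product of validity and utility, and for every monotone Lipschitz score of several objectives with means bounded away from 0 and 1. The factor $\log N$ is necessary, and it grows to about $\sqrt N$ if only the product is observed. The Pareto front is also learnable in hypervolume at the single-objective rates, up to logarithms. The key result converts black-box regret minimizers into upper confidence bounds that cover even clients that were never selected.

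## 1 INTRODUCTION

In federated learning (FL), a server trains a model with the help of many clients and can contact only a few in each round (McMahan et al., 2017). A contacted client may miss the deadline, and an update that arrives may be of little use. FedSUV (Anonymous, n.d.) calls these two properties *validity* and *utility*. Its thesis is that they should be estimated separately and combined only when clients are compared, whereas earlier selectors merge them into one number (Lai et al., 2021; Shi et al., 2023).

That thesis does not depend on any particular model, but its analysis does. FedSUV relies on the explicit confidence intervals of linear regression and Gaussian processes (GPs). The general question remains: if each uncertainty can be handled when the other is known, can both be handled at about the sum of the two costs?

The difficulty is that both objectives belong to the same client. The best client overall may be mediocre in each objective. Moreover, an algorithm that optimizes one objective need not estimate anything about the clients it passes over, so it has no evident information to share with a second algorithm.

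We answer the question with a reduction called FedGhost. It runs a single-objective algorithm on a random pool. For every absent client, it then asks whether the run would probably have looked different had that client been present. If not, the client cannot have been the best of the pool. This yields upper confidence bounds with no structural assumption on the class.

Our contributions are as follows. First, low regret on all reweighted pools implies confidence bounds of matching average width, with no dependence on the number of clients or the size of the class (Theorem 5.2). Second, these bounds recover the Pareto front in hypervolume (Theorem 5.3). Third, for arbitrary validity and utility classes $\mathcal V,\mathcal U$ with means bounded away from 1, the minimax regrets defined in §3 satisfy

$$\mathfrak R_T(\mathcal V,\mathcal U)\le \log N\cdot \mathrm{polylog}(T)\cdot\big(\mathfrak R_T(\mathcal V)+\mathfrak R_T(\mathcal U)+\sqrt T\big).$$

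This holds although utility is observed only on valid rounds, and it extends to general monotone scores and to $K$ clients per round (Theorems 5.4 and 5.5). Finally, the factor $\log N$ cannot be removed, and no comparable bound holds for coupled feedback (Theorem 5.6).

## 2 RELATED WORK

Three lines of work are relevant: bandits with composite rewards, general complexity measures, and black-box inference.

Existing bounds for composite rewards use specific models. Wang et al. (2021) obtain regret governed by a sum of information gains when each separately observed component is drawn from a GP. Astudillo & Frazier (2019) also use GPs, as does the Pareto elimination method of Zuluaga et al. (2013). Wei et al. (2023) multiply separate confidence bounds for unstructured zero-inflated arms. Wang & Chen (2017) show that rare observations do no harm when the reward is correspondingly insensitive to them, and Eq. (3) below is a condition of their kind. In rank-one and factored bandits (Katariya et al., 2017; Zimmert & Seldin, 2018), the learner chooses the argument of each factor independently. That freedom is absent here.

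For general classes, eluder dimension bounds (Russo & Van Roy, 2013) can be far above the minimax regret. Upper and lower bounds based on the decision-estimation coefficient differ by an estimation complexity such as the logarithm of the class size (Foster et al., 2021). Chen et al. (2024) close this gap up to polynomial factors for convex classes. They and Hanneke & Wang (2024) characterize learnability of arbitrary classes, with an exponential gap in the rates. Brukhim et al. (2025) rule out a characterization by a combinatorial dimension. We avoid these gaps by comparing minimax regrets directly.

Abbasi-Yadkori et al. (2012) derive confidence sets for linear models from online *prediction* guarantees. We start from bandit regret alone. Our construction borrows the trial of hypothetical labels from conformal prediction (Vovk et al., 2005) and the use of bagging to force stability from Soloff et al. (2024). It bounds the information revealed about a random subsample, as Steinke & Zakynthinou (2020) do. Discarding a constant fraction of candidates after examining a random sample goes back to Clarkson (1995) and Kane et al. (2017). To our knowledge, the resulting conversion and the composition theorem are new.

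## 3 PROBLEM FORMULATION

There are $N\ge2$ clients and $M$ objectives. Objective $j$ has an unknown mean function $f_j$ in a known class $\mathcal F_j\subseteq[0,1-\kappa]^N$, where $\kappa>0$. Client $a$ has score $r(a)=g_a(f_1(a),\dots,f_M(a))$ for a known $g_a$. Given the selected clients, outcomes are independent across rounds, with a fixed law for each client. Throughout, $T\ge\max\{2,M,1/\kappa\}$, and $C,c$ denote positive absolute constants. We consider two models.

- **Product model.** Here $M=2$, with validity $v\in\mathcal V$ and utility $u\in\mathcal U$. Selecting $a$ reveals $V\sim\mathrm{Ber}(v(a))$. Only if $V=1$ does it also reveal $U$, with conditional law $\mathrm{Ber}(u(a))$. The score is $r(a)=w(a)v(a)u(a)$ for known weights $w(a)\in[0,1]$. Taking $w\equiv1$ gives the objective (OPT) of FedSUV.
- **General model.** Selecting $a$ reveals a $\mathrm{Ber}(f_j(a))$ sample for every $j$, and these may be dependent. Each $g_a:[0,1]^M\to[0,1]$ is nondecreasing and 1-Lipschitz in the maximum norm. Means lie in $[\kappa,1-\kappa]$.

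Observations in $[0,1]$ reduce to these models by tossing a coin with the observed bias. With one selection $a_t$ per round,

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(r^*-r(a_t)\big),\qquad r^*=\max_a r(a).$$

With $K$ distinct selections per round, scores are added and the comparator is the best set of $K$ clients.

**Definition 1.** The *hereditary regret* of a class $\mathcal F$ is

$$\mathfrak R_T(\mathcal F)=\sup_{S,\ \omega\in[0,1]^S}\ \inf_\pi\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\Big(\max_{a\in S}\omega_af(a)-\omega_{a_t}f(a_t)\Big).\tag{1}$$

Here $S$ ranges over nonempty pools of clients. The policy $\pi$ knows $(S,\omega)$, selects within $S$, and observes $\mathrm{Ber}(f(a_t))$.

This is the cost of one uncertainty when the other is a known weight. The name follows hereditary discrepancy.

**Definition 2.** $\mathfrak R_T(\mathcal V,\mathcal U)$ is the supremum, over pools and weights $w$, of the minimax regret in the product model with one selection per round.

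Our benchmark is

$$R=\sqrt T+\sum_{j=1}^M\mathfrak R_T(\mathcal F_j).\tag{2}$$

For each class, pool $B$ and weight vector $\omega$, fix a policy $\pi_{B,\omega}$ whose worst-case regret in Eq. (1) is at most $R$. FedGhost accesses the classes only through $R$ and these policies.

## 4 FEDGHOST: FRAMEWORK DESIGN

We first put the two models in a common form (§4.1). We then describe the basic test (§4.2), the confidence bounds built from it (§4.3), and the selection process (§4.4). Set $\epsilon=64R/T$ and $L=C_0\ln T$, where $C_0$ is a large absolute constant.

### 4.1 TRANSFORMING THE OBJECTIVE

Multiply all scores by $1/2$ in the product model and by $\kappa$ in the general model. Let $o_j(a)$ be the probability that selecting $a$ yields a sample of $f_j(a)$. It equals $v(a)$ for utility in the product model, and 1 otherwise. The rescaled scores satisfy

$$g_a(z)\le r(a)+\max_j\ o_j(a)\,(z_j-f_j(a))_+\qquad\text{for all }z\in[0,1]^M.\tag{3}$$

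For the product, this follows from $z_1z_2-vu=(z_1-v)z_2+v(z_2-u)$.

The server maintains a threshold $\tau\in(0,1]$, intended to bound $r^*$ from above. The *cost* of selecting $a$ is $\tau-r(a)$. The *price* of one sample of $f_j(a)$ is

$$c_j(a)=\frac{\tau-r(a)}{o_j(a)},$$

taken to be $+\infty$ if $o_j(a)=0$.

During a run of selections of $a$, let $X_k$ be $k$ times the value of $g_a$ at the empirical means of the first $k$ selections. In the product model this is $X_k=\frac{w(a)}2\sum_{t\le k}V_tU_t$. The *deficit* $k\tau-X_k$ is an observable estimate of the cost of the run.

### 4.2 TESTING ABSENT CLIENTS

A test concerns one objective $f$, and we drop its index. The inputs are a distribution $p$ on clients, a tolerance $\zeta\in[(LT)^{-4},1]$, and a *scale*. A scale is a pair $(\lambda,\eta)$ of powers of two with $\epsilon\le\eta\le1/2$ and $\eta\le\lambda\le2$. There are at most $L^2$ scales. A *monitored* test also receives $\tau$. Unmonitored tests are used only when $o\equiv1$. Put

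$$b=\Big\lceil\frac{512\lambda L}{\eta^2}\Big\rceil,\quad n=\Big\lceil\frac{64R}{\eta}\Big\rceil\le T,\quad J=\Big\lceil\frac{10^5L}{\kappa}\Big\rceil,\quad q=\Big\lfloor\frac{Jn}{b}\Big\rfloor+J.$$

Let $m$ be the least positive integer with $16q\ln(m+2)\le\zeta(m+1)$. A *block* consists of $b$ fresh samples from one client.

**Labeling.** Draw $m$ clients independently from $p$, and let $S$ be the set of clients drawn. Screen each $a\in S$ by selecting it until $b$ samples have arrived. Stop and reject $a$ as soon as more than $\lambda b$ samples are ones or, in a monitored test, the deficit exceeds $49b\eta$. Otherwise let $y_a$ be the sample mean plus $\eta/2$, and accept $a$ exactly when $y_a\in[\lambda/8,\lambda]$. For an accepted client, collect a block and let $s_a$ be its number of ones. The *label* of $a$ is $(y_a,s_a)$.

**Searching.** For a set $B$ of screened clients, $\mathrm{Search}(B)$ first drops the rejected ones, and does nothing if none remain. Each remaining client receives the weight $\omega_a=\lambda/(8y_a)$. It also receives a queue holding $s_a$ ones and $b-s_a$ zeros in uniformly random order. To *fetch* a client is to append a new block to its queue.

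The search runs the first $n$ rounds of $\pi_{B,\omega}$, and does so $J$ times, restarting the policy each time. Each request of the policy consumes one queue entry. If the queue is empty, the client is fetched first. After each run, the search also fetches the client requested in a uniformly random round of that run. The *trace* is the sequence of fetched clients. Every fetch of the first kind follows the consumption of $b$ further samples of that client, so the trace has length at most $q$.

The test draws $B$ uniformly from all subsets of $S$, runs $\mathrm{Search}(B)$ once, and records its trace $\sigma$.

**Excluding.** Fix all labels and blocks, and let $P_B(\sigma)$ be the probability, over internal randomness, that $\mathrm{Search}(B)$ has trace $\sigma$. Apart from the labels, this depends only on the blocks fetched along $\sigma$, which the server has seen. It can therefore compute

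$$Q_S(\sigma)=2^{-|S|}\sum_{B\subseteq S}P_B(\sigma),\qquad Q_S^{a,y,s}(\sigma)=2^{-|S|}\sum_{B\subseteq S}P_{B\cup\{a\}}(\sigma).$$

In the second sum, $a\notin S$ is a *ghost* that is given the label $(y,s)$. No sample of $a$ is needed, because $a$ does not occur in $\sigma$.

For each $a\notin S$, the test tries all of the at most $(b+1)^2$ possible labels. It *excludes* the interval $[y+\eta/4,\ y+2\eta]$ for $a$ whenever

$$|s/b-y|\le\eta\qquad\text{and}\qquad Q_S^{a,y,s}(\sigma)\ge\tfrac14Q_S(\sigma).\tag{4}$$

For an accepted $a\in S$, it excludes $[y_a+\eta/4,\ y_a+2\eta]$.

### 4.3 ESTIMATING THE UNCERTAINTY

Run one test at every scale, with fresh samples, and define

$$\bar f(a)=\sup\{z\in[0,1]:\ z\text{ is not excluded for }a\text{ by any test}\}.\tag{5}$$

### 4.4 ONLINE LEARNING PROCESS

Start with $\tau=1$, $h=1/4$ and an arbitrary incumbent client. While $h\ge8\epsilon$, run a *phase*. It starts with all clients in the active set $A$ and repeats the following *pass*.

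**Probing.** Choose $a$ uniformly from $A$ and select it up to $k_0=\lceil16L/h^2\rceil$ times. The probe fails and stops as soon as the deficit exceeds $\frac52hk_0$. If it never fails, $a$ becomes the incumbent and the phase ends.

**Eliminating.** If the probe fails, compute $\bar f_1,\dots,\bar f_M$ by monitored tests with $p$ uniform on $A$ and $\zeta=1/(8ML^2)$. Remove every $a$ with $g_a(\bar f_1(a),\dots,\bar f_M(a))\le\tau-h$. If $A$ becomes empty, replace $\tau$ by $\tau-h$ and end the phase.

After each phase, replace $h$ by $3h/4$. After the last phase, select the incumbent in all remaining rounds. The process is cut off at round $T$.

## 5 THEORETICAL RESULTS

We analyze a single test, then the confidence bounds, and then the regret. All proofs are in Appendix B. A probability is *negligible* if it is at most $(LT)^Ce^{-L}$, with $C$ independent of $C_0$. A sum of $(LT)^C$ negligible terms is negligible. We choose $C_0$ so that each of the finitely many negligible bounds below is at most $1/(8T)$.

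### 5.1 ELIMINATION ANALYSIS

A client $a$ is a *target* of a test if $\lambda/2<f(a)+\eta\le\lambda$ and, when the test is monitored, $c(a)\le16\eta$. The test *misses* $a$ if $a$ is a target and some point of $[f(a)+\eta,\ f(a)+2\eta]$ is not excluded for it.

**Theorem 5.1.** *Every test has the following properties.*

*(a) It collects at most $CL^3R/(\kappa\zeta\eta)$ samples. If monitored, it costs at most $CL^3R/(\kappa\zeta)$, except with negligible probability.*

*(b) For each fixed client $a$, the probability that $f(a)$ is excluded for $a$ is negligible.*

*(c) An independent client $a\sim p$ is missed with probability at most $\zeta$ plus a negligible term.*

### 5.2 UNCERTAINTY REDUCTION

The next theorem turns regret into confidence width. Neither $N$ nor the size of the class appears in it.

**Theorem 5.2.** *Let $\mathcal F\subseteq[0,1-\kappa]^N$ be any class and $p$ any distribution on clients. A procedure using at most $C\kappa^{-1}T\ln^7T$ samples returns $\bar f$ such that, for every $f\in\mathcal F$,*

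$$\mathbb P\{\bar f(a)<f(a)\}\le\frac1T\ \text{ for each }a,\qquad \mathbb E\sum_ap(a)\big(\bar f(a)-f(a)\big)_+\le320\,\frac{\mathfrak R_T(\mathcal F)+\sqrt T}{T}.$$

One round of exploration can therefore serve any number of trade-offs between the objectives. For $M=2$, let $\mathrm{HV}(A)$ be the area of $\bigcup_{a\in A}[0,f_1(a)]\times[0,f_2(a)]$, the hypervolume used by FedSUV.

**Theorem 5.3.** *Suppose that every selection reveals all $M$ objectives. Let $g^1,\dots,g^K:[0,1]^M\to[0,1]$ be nondecreasing and 1-Lipschitz in the maximum norm, with $K$ arbitrary. Write $\mathbf f=(f_1,\dots,f_M)$. With $CM\kappa^{-1}T\ln N\ln^7T$ selections, one can find clients $\hat a_1,\dots,\hat a_K$ such that*

$$\frac1K\sum_{k=1}^K\mathbb E\Big[\max_ag^k(\mathbf f(a))-g^k(\mathbf f(\hat a_k))\Big]\le\frac{CMR\ln N}{T}.$$

*For $M=2$, the same budget yields a set $\hat A$ of at most $K$ clients with*

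$$\mathrm{HV}(\{1,\dots,N\})-\mathbb E\,\mathrm{HV}(\hat A)\le \frac{CR\ln N}{T}+\frac2K.$$

### 5.3 REGRET PERFORMANCE

Our main theorem states that decoupled uncertainties add.

**Theorem 5.4.** *For arbitrary classes, FedGhost satisfies*

$$\mathrm{Regret}_T\le\Gamma\,\ln(NT)\,\ln^8T\,\Big(\sqrt T+\sum_{j=1}^M\mathfrak R_T(\mathcal F_j)\Big),$$

*where $\Gamma=C/\kappa$ in the product model and $\Gamma=CM^2/\kappa^2$ in the general model. In particular, the product-model bound holds for $\mathfrak R_T(\mathcal V,\mathcal U)$. Conversely, if each of $\mathcal V,\mathcal U$ contains some function that is everywhere at least $\beta>0$, then*

$$\mathfrak R_T(\mathcal V,\mathcal U)\ge\frac\beta2\big(\mathfrak R_T(\mathcal V)+\mathfrak R_T(\mathcal U)\big).$$

The benchmark $\mathfrak R_T(\mathcal U)$ observes utility on every selection, and the upper bound does not involve the smallest validity. So losing utility observations on invalid rounds causes no further loss in the rate.

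**Theorem 5.5.** *In the product model with $K\le N$ distinct selections per round, there is a policy with regret at most*

$$CK\ln^2(2K)\ln^2T\,\Big(\mathfrak R_T(\mathcal V,\mathcal U)+\sqrt{T\ln(2K)}\Big).$$

The last theorem shows that the dependence on $N$ is sharp up to powers of $\ln T$, and that decoupling is essential. Call a policy *coupled* if it observes only the product $VU$.

**Theorem 5.6.** *In each case below, there are classes $\mathcal V,\mathcal U\subseteq[1/4,1/2]^N$ with $\mathfrak R_T(\mathcal V)+\mathfrak R_T(\mathcal U)\le C\sqrt T\ln^2T$ that have the stated property.*

*(a) Let $P\ge e^{14}$ be an integer, $D=\lceil\ln P\rceil$, $N=DP$ and $T\ge D^2$. Then $\mathfrak R_T(\mathcal V,\mathcal U)\ge c\sqrt T\ln N$.*

*(b) Let $T\ge N\ge2$. Then every coupled policy has worst-case regret at least $\sqrt{NT}/128$.*

## 6 EVALUATIONS

We report no experiments. Instead we evaluate the bounds on three families of classes.

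### 6.1 LINEAR VALIDITY AND KERNEL UTILITY

With features and parameters of at most unit norm, $N$-armed linear bandits in dimension $d$ admit regret $\sqrt{dT}\,\mathrm{polylog}(NT)$ (Chu et al., 2011). The unit ball of a bounded kernel with maximum information gain $\gamma_T\ge1$ admits regret $\sqrt{\gamma_TT}\,\mathrm{polylog}(NT)$ (Valko et al., 2013). Both bounds are hereditary, since multiplying each feature vector by $\omega_a\le1$ increases neither its norm nor the information gain.

For fixed $\kappa$, Theorems 5.4 and 5.5 therefore give regret $K\sqrt{(d+\gamma_T)T}\,\mathrm{polylog}(NT)$ for FedSUV's objective, without a prior or a gap assumption. Explicit intervals exist for these classes, so this is mainly a check that the reduction preserves known rates.

### 6.2 OPPOSED THRESHOLDS

Order the clients by data size. Suppose validity falls at an unknown size and utility rises at another. These classes have eluder dimension of order $N$, so eluder bounds give nothing beyond $\sqrt{NT}$. They are the classes in Theorem 5.6(b). On that family, decoupled selection has regret $\sqrt T\,\mathrm{polylog}(NT)$, while coupled selection has regret $\Omega(\sqrt{NT})$, which is linear when $N=T$.

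### 6.3 WHY THE BENCHMARK IS HEREDITARY

Let $\mathcal V=\mathcal U$ consist of the functions equal to $1/2$ at one client and 0 elsewhere. Once either function is revealed, selecting its nonzero client has zero regret. If both are hidden at the same random client, the regret is of order $\min\{N,T\}$. So the benchmark cannot be weakened to use only weights drawn from the other class.

## 7 CONCLUSIONS

Learning each objective separately and eliminating clients by their combined upper bounds works for arbitrary model classes. The necessary confidence bounds exist whenever the single-objective problems have low hereditary regret. Up to powers of $\ln T$, the worst-case interaction between the uncertainties is a factor $\log N$.

The result is statistical. Evaluating Eq. (4) may take exponential time, and we have not optimized the powers of $\ln T$. We do not claim optimality in $K$, $M$ or $\kappa$, or for the additive term $\sqrt T$. As in FedSUV, the means are stationary.

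## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript, n.d.
- R. Astudillo and P. Frazier. Bayesian optimization of composite functions. *ICML*, 2019.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
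- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
- D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. *AISTATS*, 2017.
- F. Lai, X. Zhu, H. Madhyastha, and M. Chowdhury. Oort: Efficient federated learning via guided participant selection. *OSDI*, 2021.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- F. Shi, W. Lin, L. Fan, X. Lai, and X. Wang. Efficient client selection based on contextual combinatorial multi-arm bandits. *IEEE Transactions on Wireless Communications*, 2023.
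- J. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- K. Wang, B. Wilder, S. Suen, B. Dilkina, and M. Tambe. Harnessing heterogeneity: Learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003, 2021.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
- H. Wei, R. Wan, L. Shi, and R. Song. Zero-inflated bandits. arXiv:2312.15595, 2023.
- R. Zhang and D. Golovin. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
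- J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.
- M. Zuluaga, G. Sergent, A. Krause, and M. Püschel. Active learning for multi-objective optimization. *ICML*, 2013.

## A THE PSEUDOCODE OF FEDGHOST

```
Algorithm 1  FedGhost (cut off after T selections)
 1: τ ← 1; h ← 1/4; incumbent ← any client
 2: while h ≥ 8ε do
 3:     A ← all clients
 4:     loop
 5:         probe a uniformly random a in A
 6:         if the probe succeeds then incumbent ← a; exit loop
 7:         for each objective and each scale do
 8:             run a monitored test with p = Unif(A), ζ = 1/(8ML²)
 9:         compute the upper bounds of Eq. (5)
10:         remove from A all clients with optimistic score ≤ τ − h
11:         if A is empty then τ ← τ − h; exit loop
12:     h ← 3h/4
13: select the incumbent in every remaining round
```

## B PROOFS OF THEORETICAL RESULTS

We analyze the process without its cutoff at $T$. The outcomes for each screening, block and probe are regarded as drawn in advance, independently, for every client.

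We use one concentration inequality. Let $Z_t\in[0,1]$ be i.i.d. with mean $\mu$, and let $\theta\in(0,1]$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{\pm\theta(Z_t-\mu)}\le e^{\theta^2\mu}$. By Ville's maximal inequality, with probability at least $1-2e^{-L}$,

$$\Big|\sum_{t\le k}Z_t-k\mu\Big|\le\theta k\mu+L/\theta\qquad\text{for all }k.\tag{6}$$

Consequently, for a run of selections of $a$ and any objective $j$, except with negligible probability,

$$|X_k-kr(a)|\le\theta k\,o_j(a)f_j(a)+L/\theta\qquad\text{for all }k.\tag{7}$$

In the product model, apply Eq. (6) to $w(a)V_tU_t/2$, whose mean $r(a)$ is at most $o_j(a)f_j(a)$. In the general model, apply it to each objective. The rescaled score is $\kappa$-Lipschitz, so the left side is at most $\kappa(\theta k+L/\theta)$, and $\kappa\le f_j(a)$.

We also use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(z))\le(x-z)^2/(z(1-z))$.

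**Lemma B.1.** *Fix a test and a client $a$, and write $f,o,c,r$ for their values at $a$. Except with negligible probability, the following hold.*

*(i) If $a$ is accepted, then $f+3\eta/8\le y_a\le f+5\eta/8$ and $|s_a/b-y_a|\le\eta$.*

*(ii) If $a$ is a target, it is accepted.*

*(iii) In a monitored test, screening $a$ costs at most $50b\eta$. If $a$ is accepted, each of its first $q+1$ blocks costs at most $300b\eta$.*

*Proof.* Put $\theta=\eta/(32\lambda)$. Then $L/\theta\le b\eta/16$, and both $b$ and $\lambda b$ are at least $512L$.

By Eq. (6), a mean $\hat f$ of $b$ samples satisfies $|\hat f-f|\le\theta f+\eta/16$. If $f>2\lambda$, this gives $\hat f>\lambda$, so $a$ is rejected. Otherwise $|\hat f-f|\le\eta/8$. Applying this to the screening samples and to the first block proves (i).

For a target, it also gives $\hat f\le\lambda$ and

$$\lambda/8\le\tfrac38(f+\eta)\le\hat f+\eta/2\le f+\eta\le\lambda.$$

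So only the deficit rule could reject a target.

Now let the test be monitored. After $k$ selections of the screening, there are at most $b$ samples and at most $\lambda b+1$ ones. Apply Eq. (6), with parameter $1/2$, to the indicators that a selection yields a sample and that it yields a one. This gives

$$ko\le3b,\qquad kof\le3\lambda b,\qquad\text{and}\quad ko\ge b/2\ \text{ once }b\text{ samples have arrived}.$$

By Eq. (7), the deficit differs from the cost $k(\tau-r)$ by at most $3\theta\lambda b+b\eta/16\le b\eta/4$.

For a target, the cost is $koc\le48b\eta$. Its deficit therefore stays below $49b\eta$, which proves (ii).

For any client, the cost before the last screening selection is at most $49.25b\eta$. The last selection adds at most 1, so screening costs at most $50b\eta$. If $a$ is accepted, then $koc\le50b\eta$ and $ko\ge b/2$, so $c\le100\eta$. The length $k$ of each of the first $q+1$ blocks also satisfies $ko\le3b$, by Eq. (6) and a union bound. This proves (iii). ∎

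**The proof of Theorem 5.1.** Since $R\ge\sqrt T$, we have $1/\eta\le1/\epsilon\le\sqrt T\le R$. All of $b,n,J,q,m$ are at most $(LT)^C$, and $m\le CqL/\zeta$.

*(a)* There are at most $m$ screenings and $m+q$ blocks. Also

$$qb\eta\le J(n\eta+b\eta)\le CL^2R/\kappa.$$

Hence $(2m+q)b\eta\le CL^3R/(\kappa\zeta)$. This gives the sample bound and, with Lemma B.1(iii), the cost bound.

*(b)* Condition on $S$ and its screening outcomes, but not on any block. By Lemma B.1(i), we may assume that $f(i)\le y_i$ for every accepted $i\in S$. This settles the case $a\in S$.

Let $a\notin S$ and $z=f(a)$. Fix a possible label $(y,s)$ with $|s/b-y|\le\eta$ and $z\in[y+\eta/4,\ y+2\eta]$. Only such labels can exclude $z$. The trace has law $Q_S$ and never contains $a$, so

$$\mathbb P\{Q_S^{a,y,s}(\sigma)\ge\tfrac14Q_S(\sigma)\}\le4\,\mathbb E\sum_{\sigma'\not\ni a}Q_S^{a,y,s}(\sigma').\tag{8}$$

The expectation is over the blocks of the clients in $S$, including those that define the counts $s_i$.

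Consider an auxiliary experiment. Add $a$ to the random subset $B$, declare it accepted with $y_a=y$, and give it genuine blocks, so that $s_a\sim\mathrm{Bin}(b,z)$. Let $E$ be the event that $a$ is absent from the trace. The right side of Eq. (8) equals $4\,\mathbb P(E\mid s_a=s)$.

When we do not condition on the counts, every queue in this experiment is an i.i.d. sequence with the true mean, independent of the weights. The guarantee of the policy thus applies to each run, conditionally on the earlier runs. Every other client in the pool has $\omega_if(i)\le\lambda/8$, while

$$\omega_az\ge\frac{\lambda}{8y}\Big(y+\frac\eta4\Big)\ge\frac\lambda8+\frac\eta{32}.$$

The regret of a run is at most $R$. So the expected number of its requests to clients other than $a$ is at most $32R/\eta\le n/2$. The fetch at the end of the run therefore chooses $a$ with probability at least $1/2$, and $\mathbb P(E)\le2^{-J}$.

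It remains to account for conditioning on $s_a=s$. We have $|s/b-z|\le3\eta$ and $z(1-z)\ge\kappa\lambda/8$. Since $s$ is a mode of $\mathrm{Bin}(b,s/b)$, a change of measure gives

$$\mathbb P(s_a=s)\ge\frac{e^{-b\,\mathrm{KL}(\mathrm{Ber}(s/b)\|\mathrm{Ber}(z))}}{b+1}\ge\frac{e^{-72b\eta^2/(\kappa\lambda)}}{b+1}\ge\frac{e^{-37000L/\kappa}}{b+1}.$$

By the choice of $J$, Eq. (8) is at most $4(b+1)e^{-L}$. A union bound over the labels proves (b).

*(c)* The $m$ draws of the test and the independent client $a$ form $m+1$ i.i.d. draws. Condition on their multiset, with support $S^+$, and on the screening outcomes and blocks of all clients. The client $a$ is then a uniformly random one of the $m+1$ draws.

By Lemma B.1, apart from a negligible event, every target in $S^+$ is accepted and its own label satisfies the first condition in Eq. (4). The interval of that label contains $[f(a)+\eta,\ f(a)+2\eta]$. So a miss requires $S=S^+\setminus\{a\}$ and failure of the second condition in Eq. (4) at the label $(y_a,s_a)$.

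Let $B^+$ be a uniformly random subset of $S^+$, and let $\Sigma$ be the trace of $\mathrm{Search}(B^+)$. For $i\in S^+$, let $Q_{i,0}$ and $Q_{i,1}$ be the laws of $\Sigma$ given $i\notin B^+$ and $i\in B^+$. When $S=S^+\setminus\{a\}$ and $a$ is accepted,

$$Q_{a,0}=Q_S,\qquad Q_{a,1}=Q_S^{a,y_a,s_a}.$$

Write $I_i$ for the mutual information between $\mathbf 1\{i\in B^+\}$ and $\Sigma$. These indicators are independent, and $\Sigma$ is a word of length at most $q$ over at most $m+1$ letters. Hence

$$\sum_{i\in S^+}I_i\le H(\Sigma)\le q\ln(m+2).$$

Let $Q=(Q_{i,0}+Q_{i,1})/2$. Using $\mathrm{KL}(Q'\|Q)\ge\|\sqrt{Q'}-\sqrt Q\|_2^2$ and the triangle inequality,

$$I_i=\tfrac12\mathrm{KL}(Q_{i,0}\|Q)+\tfrac12\mathrm{KL}(Q_{i,1}\|Q)\ge\tfrac14\big\|\sqrt{Q_{i,0}}-\sqrt{Q_{i,1}}\big\|_2^2\ge\tfrac1{16}\,Q_{i,0}\big\{Q_{i,1}<\tfrac14Q_{i,0}\big\}.$$

A client drawn exactly once is $a$ with probability $1/(m+1)$. The conditional probability of a miss is therefore at most $16\sum_iI_i/(m+1)\le\zeta$. ∎

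**The proof of Theorem 5.2.** Take $M=1$. If $\epsilon>1/2$, return $\bar f\equiv1$. Otherwise run unmonitored tests with $\zeta=\epsilon/(\eta L^2)$. By Theorem 5.1(a), each uses at most $CL^5R/(\kappa\epsilon)\le CL^5T/\kappa$ samples, and there are at most $L^2$ tests. Theorem 5.1(b) gives the first inequality.

For every $a$ and $\eta$, exactly one scale $(\lambda,\eta)$ satisfies $\lambda/2<f(a)+\eta\le\lambda$. The intervals $[f(a)+\eta,\ f(a)+2\eta]$ for successive $\eta$ are adjacent, and the last reaches $f(a)+1$. So if $a$ is never missed, then $\bar f(a)\le f(a)+2\epsilon$. Otherwise $\bar f(a)\le f(a)+2\eta$ for the largest $\eta$ at which it is missed.

By Theorem 5.1(c), the expected width is at most $2\epsilon+\sum_{(\lambda,\eta)}2\eta\zeta\le4\epsilon$, plus a negligible term. This is at most $5\epsilon=320R/T$. ∎

**The proof of Theorem 5.3.** For each $k$, let $A_1^k$ contain all clients. For $l=1,\dots,\lceil\log_2N\rceil$, do the following.

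1. Apply Theorem 5.2 to each objective with $p=K^{-1}\sum_k\mathrm{Unif}(A_l^k)$, obtaining $\bar{\mathbf f}_l$.
2. Let $A_{l+1}^k$ consist of the $\lceil|A_l^k|/2\rceil$ clients of $A_l^k$ with the largest values of $g^k(\bar{\mathbf f}_l(a))$.
3. Let $t_l^k$ be the smallest of these retained values, and draw $a_l^k$ uniformly from $A_{l+1}^k$.

Output $\hat a_k=a_l^k$ for an $l$ that maximizes $t_l^k$.

Fix a maximizer $a^*$ of $g^k(\mathbf f(a))$. Its upper bounds are all valid except with probability $M\lceil\log_2N\rceil/T$. Suppose they are valid. Either $a^*$ is dropped at some step or it is the sole final survivor. In both cases, $\max_lt_l^k\ge g^k(\mathbf f(a^*))$. The error of $\hat a_k$ is then at most

$$\sum_l\sum_{j=1}^M\big(\bar f_{l,j}(a_l^k)-f_j(a_l^k)\big)_+.$$

The average of a nonnegative function over $A_{l+1}^k$ is at most twice its average over $A_l^k$. After averaging over $k$, each term has expectation at most $640R/T$. This proves the first claim.

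For the second, we write hypervolume as an integral of scalar maxima, in the manner of Zhang & Golovin (2020). Put $g_s(z)=\big(\min\{z_1-s_+,\ z_2-(-s)_+\}\big)_+$. The map $(s,t)\mapsto(s_++t,\ (-s)_++t)$, for $t\ge0$, parametrizes the positive quadrant and preserves area. Hence

$$\mathrm{HV}(A)=\int_{-1}^1\max_{a\in A}g_s(\mathbf f(a))\,ds.$$

Apply the first claim to the functions $g_s$ at the midpoints of $K$ equal subintervals of $[-1,1]$. The difference between the integrands for all clients and for $\hat A$ is 2-Lipschitz in $s$. The midpoint rule therefore adds an error of at most $2/K$. ∎

**The proof of Theorem 5.4.** We may assume $\ln N\le T$, since otherwise the bound exceeds $T$. We use the rescaled scores. There are at most $L$ phases.

*Probes.* By Eq. (7) with $\theta=h/4$, the deficit and the cost of a probe differ by at most $hk_0/2$, except with negligible probability. Three facts follow. A probe succeeds if $r(a)\ge\tau-2h$. A successful probe has $r(a)\ge\tau-3h$. Every probe costs at most $3hk_0+1\le CLR$.

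*Length of a phase.* Consider an active client with $\gamma=\tau-r(a)>2h$. If $o_j(a)>0$, let $\eta_j$ be the power of two in $[c_j(a)/16,\ c_j(a)/8)$. Since $c_j(a)\ge\gamma>16\epsilon$, we have $\eta_j\ge\epsilon$. For each power of two $\eta\in[\eta_j,1/2]$, the client is a target of one test of objective $j$.

If no test misses it, then $\bar f_j(a)\le f_j(a)+\eta_j$, which is trivial when $\eta_j\ge1$. Hence $o_j(a)(\bar f_j(a)-f_j(a))_+\le\gamma/8$. This also holds when $o_j(a)=0$. By Eq. (3),

$$g_a(\bar f_1(a),\dots,\bar f_M(a))\le r(a)+\gamma/8<\tau-h,$$

so the client is removed.

By Theorem 5.1(c), the expected fraction of $A$ missed by some test is at most $1/4$. Let $x$ be the fraction of $A$ with $r(a)\ge\tau-2h$. The probe succeeds with probability at least $x/2$, and the tests use fresh randomness. Count the active set as empty once the phase ends. Its expected size after the pass is then at most

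$$(1-x/2)(x+1/4)\,|A|\le\tfrac23|A|.$$

A phase thus lasts more than $\lceil3(\ln N+L)\rceil$ passes with probability at most $e^{-L}$.

*Invariant.* Fix an optimal client $a^*$. Outside a negligible event, all phases obey this length bound, all probes and tests obey the bounds above, and every upper bound computed for $a^*$ is valid. Validity is needed only at $a^*$. On this event, before and after each phase,

$$\tau-4h\le r(\text{incumbent})\le r^*\le\tau.$$

This holds initially. A successful probe gives an incumbent with score at least $\tau-3h=\tau-4(3h/4)$. If $A$ becomes empty, then $a^*$ was removed, so monotonicity gives $r^*\le\tau-h$. In that case the updates leave $\tau-4h$ unchanged.

*Regret.* Since $r^*\le\tau$, the regret of each selection is at most its cost. By Theorem 5.1(a), a pass costs at most

$$CLR+ML^2\cdot\frac{CL^3R}{\kappa\zeta}\le\frac{CM^2L^7R}{\kappa}.$$

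All phases together cost at most $CM^2L^8(\ln N+L)R/\kappa$. The final incumbent adds at most $4hT\le32\epsilon T=2048R$, and the exceptional event adds at most 1. Undoing the rescaling multiplies the regret by 2 or by $1/\kappa$. The same argument applies to any pool, because restricting a class does not increase its hereditary regret.

*Converse.* Let $u_0\in\mathcal U$ satisfy $u_0\ge\beta$, and fix $(S,\omega)$. Use the product model on $S$ with $u=u_0$ and $w=\beta\omega/u_0$. Its score is $\beta\omega v$, and its feedback can be simulated from samples of $v$. Thus $\mathfrak R_T(\mathcal V,\mathcal U)\ge\beta\,\mathfrak R_T(\mathcal V)$.

Similarly, fix $v_0\ge\beta$ in $\mathcal V$ and take $w=\beta\omega/v_0$. A learner that sees samples of $u$ can draw the validity coins itself and hide a sample when the coin is zero. This gives the same bound with $\mathfrak R_T(\mathcal U)$. Averaging the two bounds finishes the proof. ∎

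**The proof of Theorem 5.5.** Every pool has a single-selection policy with regret at most $W=\mathfrak R_T(\mathcal V,\mathcal U)+1$. Put $W'=W+\sqrt{T\ln(2K)}$ and $H=\sum_{j\le K}1/j$. Maintain a set $I$ of $K$ incumbents. For $n=1,2,4,\dots$, up to $T$, run a stage of $\lceil2H\ln T\rceil$ updates, stopping at round $T$. An update has three steps.

1. Select $I$ for $n$ rounds, and order it as $i_1,\dots,i_K$ by increasing empirical mean of $wVU$.
2. Draw $j\le K$ with probability $1/(jH)$. Assign each client outside $I$ independently and uniformly to one of $j$ groups, and add $i_l$ to group $l$.
3. For $n$ rounds, run the single-selection policy in each group while also selecting $i_{j+1},\dots,i_K$. Replace each $i_l$, for $l\le j$, by the client selected in group $l$ in a uniformly random round.

The groups are disjoint, so the selections are distinct.

Let $x_1\le\dots\le x_K$ be the scores in $I$, and let $z_1\ge z_2\ge\cdots$ be the other scores, padded with zeros. The shortfall of $I$ from the best set is $G=\sum_{j\le K}(z_j-x_j)_+$. Let $\xi$ be the largest estimation error in step 1. Hoeffding's lemma gives $\mathbb E\xi\le\sqrt{\ln(2K)/n}$. Also $r(i_l)\le x_j+2\xi$ for $l\le j$.

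If $z_j>x_j$, each group receives one of the best $j$ outsiders with probability at least $1/2$. For a given $j$, replacing the incumbents by the group maxima would therefore gain at least $\frac j2\big((z_j-x_j)_+-2\xi\big)$ in expectation. The actual replacement loses at most $W/n$ per group relative to the maximum. Averaging over $j$, the new shortfall $G'$ satisfies

$$\mathbb EG'\le\Big(1-\frac1{2H}\Big)\mathbb EG+\frac{KW'}n.$$

A stage thus ends with $\mathbb EG\le K/T+2HKW'/n\le3HKW'/n$. By induction, $\mathbb EG\le6HKW'/n$ throughout every stage. Each update has regret at most $2n\,\mathbb EG+KW\le13HKW'$, and there are at most $CH\ln^2T$ updates. ∎

**The proof of Theorem 5.6.** Arrange the clients in $D\le T$ chains of length $P$, and fix $\Delta\in(0,1/4]$. The classes consist of the functions

$$v(k,a)=\tfrac14+\Delta\mathbf 1\{a\le i_k\},\qquad u(k,a)=\tfrac14+\Delta\mathbf 1\{a>i_k'\},$$

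with arbitrary thresholds $i_k,i_k'\in\{0,\dots,P\}$.

*Hereditary regret.* By symmetry, consider $\mathcal V$ on a weighted pool with largest weight $\omega_{\max}$. Discard clients of weight below $\omega_{\max}/(1+4\Delta)$, which cannot be optimal. Every remaining client has gap at most $2\Delta$. Among clients with the same chain and the same value of $\lfloor T\omega_a\rfloor$, keep only the lowest position. This loses at most $1/T$ per round and leaves at most $T+1$ clients per chain.

Locate the jump among the kept clients of each chain by binary search, with $\lceil8\Delta^{-2}\ln T\rceil$ samples per step. Each step errs with probability at most $T^{-4}$. Then commit to the best kept client. This gives

$$\mathfrak R_T(\mathcal V)+\mathfrak R_T(\mathcal U)\le CD\Delta^{-1}\ln^2T.\tag{9}$$

For the lower bounds, take $w\equiv1$ and independent coins $V,U$. If $i_k'=i_k$ for all $k$, all clients have the same score. Changing one $i_k'$ to $i_k-1$ affects only client $(k,i_k)$, and raises its score by an amount in $[\Delta/4,\Delta/2]$.

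*(a)* Let $\ell=\ln P$ and $\Delta=\frac1{100}\sqrt{D\ell/T}$. Then Eq. (9) is at most $C\sqrt T\ln^2T$. We may reveal both coins on every selection. The KL divergence between any two of the coins involved is at most $6\Delta^2$.

Under $\mathbb P_0$, let the $i_k$ be independent and uniform on $\{1,\dots,P\}$, with $i_k'=i_k$. Choose a chain $k$ that receives at most $T/D$ selections in expectation. With probability at least $7/8$, it receives at most $t_0=\lfloor8T/D\rfloor$. Let $\mathcal H$ be the history stopped after the $t_0$-th selection in this chain, or at round $T$. The chain rule and convexity of KL divergence give

$$I(i_k;\mathcal H)\le12\Delta^2t_0\le\ell/100.$$

Put $s=1/(200\Delta^2)$, so that $s\le T/2$. At most $t_0/s\le0.16\ell\le\sqrt P$ positions of chain $k$ are selected more than $s$ times in $\mathcal H$. By Fano's inequality for lists, $i_k$ is among them with probability at most

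$$\frac{\ell/100+\ln2}{\ell/2}\le\frac18.$$

So the event $E$ that client $(k,i_k)$ is selected at most $s$ times in all $T$ rounds has $\mathbb P_0(E)\ge3/4$.

Let $\mathbb P_1$ differ from $\mathbb P_0$ only in having $i_k'=i_k-1$. Among the outcomes of that client, $E$ depends only on the first $\lfloor s\rfloor$. Their KL divergence is at most $6\Delta^2s=0.03$, so Pinsker's inequality gives $\mathbb P_1(E)\ge5/8$. The regret under $\mathbb P_1$ is at least

$$\frac58\cdot\frac T2\cdot\frac\Delta4\ge c\,\ell\sqrt T.$$

Since $\ln N\le2\ell$, this proves (a).

*(b)* Take $D=1$, $P=N$ and $\Delta=\frac18\sqrt{N/T}$. Again Eq. (9) is at most $C\sqrt T\ln^2T$. We use the change of measure of Auer et al. (2002).

When the two thresholds coincide, the law $\mathbb P_0$ of the coupled observations does not depend on their position. Let $n_i$ count the selections of client $i$, and choose $i$ with $\mathbb E_0n_i\le T/N$. Let $\mathbb P_i$ have thresholds $i$ and $i-1$. It changes the coupled observations only at $i$, by KL divergence at most $5\Delta^2$ per selection. By Pinsker's inequality,

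$$\mathbb E_in_i\le\frac TN+T\sqrt{\frac{5\Delta^2T}{2N}}\le\frac{3T}4.$$

The regret under $\mathbb P_i$ is at least $T\Delta/16=\sqrt{NT}/128$. ∎
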